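# THE LIMITS OF EFFECTIVE SPARSITY: ON HOW MANY DISTRIBUTIONS CAN ONE LEARNER OVERFIT?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many errors in machine learning have the form $\sum_i f_i(p_i-\hat p_i)$, where the weights and the empirical distribution $\hat p$ come from the same $n$ observations. A recent bound controls this sum by the *effective sparsity* of the weights. We determine how far that bound can be improved if it may fail on a small set of distributions. We consider weights in $[0,1]$, with effective sparsity at most $s$, computed without knowledge of $p$. The alphabet is finite and fixed as $n\to\infty$, and failure probabilities are averaged over $n$ on the logarithmic scale. For $s\ge1$, failure level $\delta\le1/2$, and exceptional sets of Hausdorff codimension at least $\kappa$, the best bound valid for all alphabets is $t^*/\sqrt n$, where
$$t^*\asymp\sqrt{\min\{s,\kappa/\delta\}+\ln(1/\delta)}.$$
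We locate both transitions sharply. First, $(t^*)^2\sim\max\{\kappa/(4\delta),\frac12\ln(1/\delta)\}$ when this maximum diverges and is $o(s)$. Second, for fixed $\delta$ and $\kappa=\gamma\delta s$ with $s\to\infty$, *the radius reaches its ceiling $0.636\ldots\sqrt s$ exactly when $\gamma$ is at least an explicit constant, about $3.70$*. The lower bounds come from fractal families of distributions whose binary digits tell the learner how to overfit. We also apply the results to robustness-based generalization bounds.

## 1 Introduction

Let $p$ be a distribution on $K$ cells, and let $\hat p_n$ be the empirical distribution of $n$ independent observations. Training and evaluating a model on the same sample produces the deviation
$$D_n=\sum_{i=1}^K f_i\,(p_i-\hat p_{n,i}),$$
with weights $f_i$ that depend on the sample. Anonymous (2027) bounds $D_n$, with probability $1-\delta$, by a missing-mass term plus
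$$\Big(2+\sqrt{\tfrac12\ln(1/\delta)}\Big)\frac{s_{\rm eff}}{\sqrt n},\qquad s_{\rm eff}=\min_c\sum_{i\in\mathbb T}|f_i-c|,\tag{1}$$
where $\mathbb T$ is the set of observed cells. For weights in $[0,1]$, the Cauchy–Schwarz inequality improves $s_{\rm eff}$ to order $\sqrt{s_{\rm eff}}$. That order is attained by selecting the cells where $\hat p_n$ most underestimates $p$.

This lower bound, however, builds $p$ into the weights. A learner is fixed before the distribution is chosen, and it cannot be tailored to every $p$. We therefore ask how large the set of distributions is on which one learner can force the sparsity factor. We measure this set by its Hausdorff codimension $\kappa$. Throughout, weights lie in $[0,1]$, $K$ is fixed as $n\to\infty$, and the failure level $\delta$ is a logarithmic average over sample sizes.

The first contribution is an upper bound that needs no sparsity. For almost every $p$, every radius above Hoeffding's radius for fixed weights remains valid for data-dependent weights. For large $t$ above Hoeffding's radius by a fixed factor, the bound $t/\sqrt n$ holds outside a set of codimension at least $(4-o(1))\delta t^2$.

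The second contribution is a matching example. For large $t$ and $\delta$ bounded away from one, binary weights with effective sparsity $O(t^2)$ violate the bound on a set of codimension at most $(4+o(1))\delta t^2$. The factor $\delta$ matters: at a sufficiently small failure level, a set of arbitrarily small codimension forces the full order $\sqrt{s/n}$.

The third contribution identifies where effective sparsity becomes the exact complexity. For fixed $\delta$ and large $s$, the optimal radius without exceptions is asymptotic to $0.636\ldots\sqrt s$. Excluding a set of codimension $\gamma\delta s$ lowers this constant if and only if $\gamma$ is below a threshold of about $3.70$. The proof is a rigidity argument: weights that nearly attain the ceiling reveal about $3.70s$ cell probabilities far more accurately than the sample does.

**Roadmap.** Section 2 reviews earlier work. Section 3 states the results for weighted deviations, and Section 4 transfers them to trained models. The appendices contain all proofs.

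**Notations.** $\mathcal P_K$ is the set of probability vectors with $K$ positive entries. For $E\subseteq\mathcal P_K$, put $\operatorname{codim}E=K-1-\dim_HE$, where $\dim_H$ is Hausdorff dimension, and put $\operatorname{codim}\emptyset=\infty$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The symbol $\asymp$ hides absolute constants.

## 2 Related work

**Weighted multinomial deviations.** Kawaguchi et al. (2022) control data-dependent weights through the observed support. Cohen et al. (2020; 2026) give refined $\ell_1$ and $\ell_\infty$ bounds, which apply to such weights by duality. Like (1), these bounds hold for every distribution, so they must cover weights tailored to $p$.

**Adaptive data analysis.** Russo & Zou (2020) bound selection bias by the information that the selection uses. We place no limit on that information. The closest earlier result is due to Elder (2016), who shows that under a Dirichlet prior, posterior means answer adaptive queries at the nonadaptive rate. We use his martingale argument in Appendix A.2. His guarantee averages over $p$. Ours holds at individual distributions, and we determine the size of the exceptional set.

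**Exceptional sets.** Le Cam (1953), Rissanen (1986), and Barron & Hengartner (1998) show that estimation or coding can be unusually good only on a null set of parameters. Vovk (2009) obtains countability in a one-dimensional setting. Our covering lemma follows the link between gambling and Hausdorff dimension developed by Lutz (2003).

**Ingredients of the constructions.** We use coding with side information (Wyner & Ziv, 1976), through the Poisson matching lemma of Li & Anantharam (2021). The coupling of Laplace noise across scales appears in Koufogiannis et al. (2016). The scalar optimization behind the constant $0.636$ is the one in Kelley's (1939) 27% rule.

## 3 Distribution estimation with data-dependent weights

Fix cells $\mathcal X_1,\dots,\mathcal X_K$ and a probability law $\mu_i$ on each. Under $P_p$, the observations are independent with law $\sum_ip_i\mu_i$. A *rule* $f$ is a sequence of measurable maps from the first $n$ observations to $[0,1]^K$. These maps do not depend on $p$. Randomized rules are included, by attaching a random seed to each observation. A rule is *$s$-sparse* if $s_{\rm eff}\le s$ for every sample.

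Define
$$\rho_n(p)=P_p\big(|D_n|>t/\sqrt n\big),\qquad \operatorname{fail}_t(p)=\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\rho_n(p)}n .\tag{2}$$
This average gives equal weight to each doubling of the sample size. The exceptional set is
$$E(f,t,\delta)=\{p\in\mathcal P_K:\operatorname{fail}_t(p)>\delta\}.$$
The *optimal radius* $t^*(s,\kappa,\delta)$ is the infimum of those $t>0$ for which $\operatorname{codim}E(f,t,\delta)\ge\kappa$ for all $K$, all $(\mu_i)$, and all $s$-sparse rules.

Let $z\approx0.612$ be the unique positive solution of $\varphi(z)=2z\bar\Phi(z)$, and set
$$a_*=\bar\Phi(z)\approx0.270,\qquad c_*=\varphi(z)/\sqrt{a_*}=2z\sqrt{a_*}\approx0.636.$$
Our main theorem is proved in Appendix C.

**Theorem 3.1 (Optimal radius).**

*(a) For all $s\ge1$, $\kappa>0$ and $0<\delta\le1/2$,*
$$t^*(s,\kappa,\delta)\asymp\sqrt{\min\{s,\kappa/\delta\}+\ln(1/\delta)}.$$

*(b) Put $h=\max\{\kappa/(4\delta),\frac12\ln(1/\delta)\}$. For each $\epsilon\in(0,1)$ there is $C$ such that, if $h\ge C$, $s\ge Ch$ and $\delta\le1-\epsilon$, then*
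$$(1-\epsilon)h\le t^*(s,\kappa,\delta)^2\le(1+\epsilon)h.$$

*(c) Fix $\delta\in(0,1)$ and $\gamma>0$. Then*
$$\lim_{s\to\infty}\frac{t^*(s,\gamma\delta s,\delta)}{\sqrt s}=c_*\ \text{ if }\gamma\ge\frac1{a_*},\qquad \limsup_{s\to\infty}\frac{t^*(s,\gamma\delta s,\delta)}{\sqrt s}<c_*\ \text{ if }\gamma<\frac1{a_*}.$$

The theorem describes three regimes. In the range of part (b), data dependence costs nothing to first order until $\kappa=2\delta\ln(1/\delta)$. Beyond that point the radius is $\frac12\sqrt{\kappa/\delta}$ to first order. Part (c) shows that sparsity alone determines the leading term from $\kappa\approx3.70\,\delta s$ onward.

The second transition cannot be read off from the first. Extrapolating part (b) would reach the ceiling at $\kappa=4c_*^2\delta s\approx1.62\,\delta s$. The true threshold is more than twice as large.

Parts (a) and (b) rest on the next two results, proved in Appendices A and B.

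**Theorem 3.2 (Exceptional sets are small).** *The following hold for every $K$, every rule, and every $\delta\in(0,1)$.*

*(a) If $t>\sqrt{\frac12\ln(2/\delta)}$, then $\operatorname{codim}E(f,t,\delta)$ is at least a positive number depending only on $t$ and $\delta$. In particular, $E(f,t,\delta)$ is Lebesgue null.*

*(b) For each $\epsilon\in(0,1)$ there is $t_0(\epsilon)$ such that, if $t\ge t_0$ and $\ln(1/\delta)\le2(1-\epsilon)t^2$, then $\operatorname{codim}E(f,t,\delta)\ge4(1-\epsilon)\delta t^2$.*

**Theorem 3.3 (An extremal rule).** *For each $\epsilon\in(0,1)$ there is $C$ with the following property. Let $t\ge C$, $0<\delta\le1-\epsilon$ and $K\ge Ct^2$. There are a deterministic $\{0,1\}$-valued rule, supported on at most $Ct^2$ cells, and a set of codimension at most $4(1+\epsilon)\delta t^2$, on which*
$$\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{P_p(D_n>t/\sqrt n)}n>\delta\tag{3}$$
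*and $\limsup_nP_p(D_n>t/\sqrt n)\ge1-\epsilon$.*

**Remark 3.1 (Idea of the example).** By time $n$, the sample reveals about $\frac12\ln n$ nats of each cell probability. We prescribe some digits of a few probabilities so that they encode hints about the others. Giving up $\kappa$ dimensions supplies $\kappa/2$ nats per unit of $\ln n$. Hints blurred by Laplace noise sustain a deviation $t/\sqrt n$ at a cost of about $2t^2$ nats per unit of $\ln n$. Spending the hints during a fraction $\delta$ of the time gives $\kappa\approx4\delta t^2$.

**Remark 3.2 (Why we average over $n$).** Take $t^2=s/C$ with $s$ large, and take $\delta$ small in Theorem 3.3. On a set of arbitrarily small codimension, deviations of order $\sqrt{s/n}$ then have probability close to one for infinitely many $n$. Excluding a set of fixed positive codimension therefore cannot improve this order for all large $n$.

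## 4 Limits of error bounds via robustness

### 4.1 Setup

Consider a loss with values in $[0,1]$ and a partition of the data space into $K$ regions, fixed in advance. Fix the conditional data law in each region, and let the region probabilities $p$ vary. A learner maps a sample $\boldsymbol D$ to a model $\boldsymbol h$, with population loss $F(P,\boldsymbol h)$ and training loss $F(\boldsymbol D,\boldsymbol h)$.

The local error $f_i(\boldsymbol h)$ is the expected loss in region $i$. The local sensitivity $\bar\epsilon(\boldsymbol h)$ of Than et al. (2025) is the mean absolute difference between the loss at a uniformly chosen training point and the loss at a fresh point from the same region.

### 4.2 Main bound

Anonymous (2027) bounds the generalization gap by $\bar\epsilon(\boldsymbol h)$ plus a term based on (1). We consider the replacement
$$F(P,\boldsymbol h)-F(\boldsymbol D,\boldsymbol h)\le t/\sqrt n+\bar\epsilon(\boldsymbol h),\tag{4}$$
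and average its failure probability as in (2). The following is proved in Appendix D.

**Theorem 4.1.** *(a) If the local errors form an $s$-sparse rule and $t>t^*(s,\kappa,\delta)$, then (4) has averaged failure probability at most $\delta$ outside a set of codimension at least $\kappa$. For an arbitrary learner and $t>\sqrt{\frac12\ln(2/\delta)}$, this holds for almost every $p$.*

*(b) Under the conditions of Theorem 3.3, there are a binary classification problem and a learner with $\bar\epsilon=0$ and $s_{\rm eff}\le Ct^2$ for which (4) has averaged failure probability above $\delta$ on a set of codimension at most $4(1+\epsilon)\delta t^2$.*

### 4.3 Summary and scope

These guarantees are asymptotic, and their exceptional sets depend on the learner. Unlike (1), they do not certify a particular dataset. The extremal learners are constructed to overfit, and we make no claim that common algorithms behave like them. The off-policy coefficients of Anonymous (2027) may depend on the population law, so Theorem 3.2 does not cover them in general.

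## 5 Conclusion

For bounded weights and logarithmically averaged failure probabilities, the complexity of a weighted deviation is the smaller of the effective sparsity $s$ and the ratio $\kappa/\delta$. We found the optimal order, the sharp constants at both ends, and both transition points.

Two questions remain. We do not determine the leading constant of $t^*(s,\gamma\delta s,\delta)/\sqrt s$ for fixed $0<\gamma<1/a_*$. We also do not treat alphabets that grow with $n$.

## A Proofs for the exceptional-set bounds

### A.1 From rare events to codimension

Let $Q$ be the law of the observations when $p$ is first drawn uniformly from $\mathcal P_K$. Fix $r>1$, and let $\xi$ be an independent uniform variable on $[0,1)$. Put $n_j=\lfloor r^{j+\xi}\rfloor$, and let $\mathcal F_j$ be generated by $\xi$ and the first $n_j$ observations. Since
$$\sum_{j=1}^J\mathbb E\rho_{n_j}(p)=\frac1{\ln r}\int_r^{r^{J+1}}\rho_{\lfloor x\rfloor}(p)\,\frac{dx}x,$$
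we have
$$\limsup_J\frac1J\sum_{j\le J}\mathbb E\rho_{n_j}(p)=\operatorname{fail}_t(p).\tag{5}$$

**Lemma A.1.** *Fix an integer $M$ and events $B_j\in\mathcal F_{j+M}$. Put $A_J=\{\sum_{j\le J}\mathbf 1_{B_j}\ge\beta J\}$. If $Q(A_J)\le e^{-cJ+o(J)}$ with $c>0$, then*
$$\operatorname{codim}\Big\{p:\limsup_J\frac1J\sum_{j\le J}P_p(B_j)>\beta\Big\}\ge\frac{2c}{\ln r}.$$

*Proof.* The displayed average is at most $\beta+P_p(A_J)$. Hence each $p$ in the set belongs, for some integer $l$, to infinitely many of the sets
$$F_J=\{p:\min_ip_i\ge1/l,\ P_p(A_J)\ge1/l\}.$$
By countable stability of dimension, we may fix $l$.

The event $A_J$ uses at most $N=\lceil r^{J+M+1}\rceil$ observations. Let $p\in F_J$, and let $p'$ have unit sum and $\|p'-p\|_2\le N^{-1/2}$. For large $J$ we have $p_i'\ge1/(2l)$, and Cauchy–Schwarz gives
$$P_p(A_J)^2\le P_{p'}(A_J)\Big(1+\sum_i\frac{(p_i-p_i')^2}{p_i'}\Big)^N\le e^{2l}P_{p'}(A_J).$$

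Integrate this over disjoint balls around a maximal $2N^{-1/2}$-separated subset of $F_J$. It follows that $F_J$ is covered by $C_{K,l}N^{(K-1)/2}Q(A_J)$ balls of radius $2N^{-1/2}$. For $\alpha\ge0$ with $\alpha>K-1-2c/\ln r$, the $\alpha$-th powers of all these radii have a finite sum over $J$. Thus $\limsup_JF_J$ has zero $\alpha$-dimensional Hausdorff measure. If $\alpha=0$ is allowed, it is empty. □

Below, the bounds under $Q$ hold for all large $j$. We take $B_j=\emptyset$ for the finitely many earlier indices.

### A.2 Proof of Theorem 3.2

Take $\eta\in(0,1/8]$, $r>1$ and an integer $M\ge1$ such that
$$M\exp\{-(r-1)\eta^2t^2\}\le\eta.\tag{6}$$
Let $f^{(j)}$ be the weights at time $n_j$, and let $\check p_{j,g}$ be the empirical distribution of observations $n_j+1,\dots,n_{j+g}$. Define
$$Y_{j,g}=\langle f^{(j)},\check p_{j,g}-\hat p_{n_j}\rangle,\qquad B_j=\big\{|Y_{j,g}|\ge(1-\eta)t/\sqrt{n_j}\ \text{ for all }1\le g\le M\big\}.$$

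**Probability under $P_p$.** We have $Y_{j,g}=D_{n_j}+\langle f^{(j)},\check p_{j,g}-p\rangle$. For large $j$, also $2(n_{j+g}-n_j)\ge(r-1)n_j$. The one-sided Hoeffding inequality and (6) give $P_p(B_j\mid\mathcal F_j)\ge1-\eta$ whenever $|D_{n_j}|>t/\sqrt{n_j}$. By (5), the set in Lemma A.1 contains $E(f,t,\delta)$ if we take
$$\beta=(1-2\eta)\delta.$$

**Probability under $Q$.** The posterior mean after $l$ observations is $\bar p_l=(l\hat p_l+\mathbf 1)/(l+K)$. It is a martingale converging to $p$. Condition on $\mathcal F_j$, and write $n=n_j$ and $m=n_{j+g}-n_j$. The increment $\langle f^{(j)},\bar p_{l+1}-\bar p_l\rangle$ has conditional range at most $1/(l+K+1)$. The squares of these ranges sum, over $l\ge n$, to at most $1/n$.

Apply Hoeffding's lemma to the fresh observations given $p$, and then to these increments:
$$\mathbb E_Q\big[e^{\lambda\langle f^{(j)},\check p_{j,g}-\bar p_n\rangle}\mid\mathcal F_j\big]\le\exp\Big\{\frac{\lambda^2}8\Big(\frac1n+\frac1m\Big)\Big\}.$$
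Moreover, $|\langle f^{(j)},\bar p_n-\hat p_n\rangle|\le K/n$ and $1+n/m\to(1-r^{-g})^{-1}$. Set $A=2(1-2\eta)^2t^2$. For large $j$ and $g\le M$, we obtain
$$Q\big(|Y_{j,g}|\ge(1-\eta)t/\sqrt{n_j}\mid\mathcal F_j\big)\le q_g:=2e^{-A(1-r^{-g})}.\tag{7}$$

**Part (a).** Take $M=1$. Since $2e^{-2t^2}<\delta$, we can choose $\eta$ small and then $r$ large so that (6) holds and $q_1<\beta$. Azuma's inequality gives $Q(A_J)\le e^{-2(\beta-q_1)^2J}$. Apply Lemma A.1.

**Part (b).** Take $\eta=\epsilon/8$, $r=e^\eta$, and $M$ with $r^{-M}\le\eta$. Then (6) holds for large $t$. Put $q_g=q_M$ for $g>M$.

Consider indices $j_1<\dots<j_k$ with gaps $g_i=j_{i+1}-j_i$. The event $B_{j_i}$ implies the event in (7) with $g=\min\{g_i,M\}$, which is $\mathcal F_{j_{i+1}}$-measurable. Successive conditioning gives $Q(\bigcap_iB_{j_i})\le\prod_{i<k}q_{g_i}$.

Sum over all such sequences in $\{1,\dots,J\}$ with $k=\lceil\beta J\rceil$. Since $\sum_ig_i\le J$,
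$$Q(A_J)\le Je^{\delta J}\Big(\sum_{g\ge1}q_ge^{-\delta g}\Big)^{k-1}\le Je^{\delta J}\big(Mq_1+q_M/\delta\big)^{k-1}.$$
The hypothesis gives $\ln(1/\delta)\le A(1-2\eta)\le A(r^{-1}-r^{-M})$, so $q_M/\delta\le q_1$. Lemma A.1 therefore applies with
$$c=\beta\big[A(1-e^{-\eta})-\ln(2M+2)\big]-\delta.$$
For $t\ge t_0(\epsilon)$, this is at least $2\eta(1-2\eta)^4\delta t^2$. Hence the codimension is at least $4(1-2\eta)^4\delta t^2\ge4(1-\epsilon)\delta t^2$. □

## B Proofs for the extremal rule

### B.1 Storing messages in a distribution

Fix $0<\eta\le1/100$ and an integer $d$. Write $\theta=(p_1,\dots,p_d)$, let $\hat\theta_n$ be its empirical version, and put
$$\Theta=[(1-2\eta)/d,\ (1-\eta)/d]^d.$$

A *scheme* with radius $t$ and rate $R$ has a window length $u>0$ and a message length of $H/\ln2$ bits, where $H\le(1+2\eta)Ru/2$. For every $N\ge1$, it specifies the following measurable objects:

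- a random seed $\omega$, independent of the sample;
- a message computed from $(\omega,\theta)$;
- for each $n\in[N,Ne^u)$, weights in $\{0,1\}^d$ computed from $\omega$, the message and $\hat\theta_n$.

All other weights are zero. We require, for every $\theta\in\Theta$,
$$\liminf_{N\to\infty}\ \min_{N\le n<Ne^u}\Pr(D_n>t/\sqrt n)\ge1-2\eta.\tag{8}$$
The probability is over the seed and the sample. It depends on $p$ only through $\theta$.

**Lemma B.1.** *Given such a scheme and $0<\delta\le1-3\eta$, put $\kappa=\frac{1+3\eta}{1-3\eta}\delta R$, and let $K\ge d+\lceil\kappa\rceil+1$. There is a deterministic rule, whose outputs are zero or outputs of the scheme, such that (3) and $\limsup_nP_p(D_n>t/\sqrt n)\ge1-2\eta$ hold on a set of codimension at most $\kappa$.*

*Proof.* **Fixing the seeds.** Put $\lambda=(1-3\eta)u/\delta\ge u$. Run the scheme on the disjoint windows $[e^{k\lambda},e^{k\lambda+u})$, $k\ge1$, with independent seeds $\omega_k$. Use zero weights elsewhere. For now, suppose that the correct messages are supplied.

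Let $\Xi_k$ be the sum of $n^{-1}\Pr(D_n>t/\sqrt n\mid\omega_k)$ over window $k$. For fixed $\theta$, these variables are independent and uniformly bounded. By (8) and the strong law, almost surely
$$\liminf_J\frac1J\sum_{k\le J}\Xi_k\ge(1-2\eta)u.$$
By Fubini's theorem, we can fix the seeds so that this holds for almost every $\theta$. Both probability claims then follow, because $(1-2\eta)u/\lambda>\delta$. It remains to let the rule read the messages from the sample.

**Writing the messages.** Put $m=\lceil\kappa\rceil$, and choose an integer $l_0$ with $K2^{-l_0}<\eta$. Construct the binary expansions of $p_{d+1},\dots,p_{d+m}$ as follows.

1. The first $l_0$ digits are zero.
2. For every square $x^2>l_0$, digits $x^2$ and $x^2+1$ are $0$ and $1$.
3. Among the remaining positions, fix a set of natural density $\kappa/m$. Write the concatenated messages for $\theta$ there, ordered by position and then by cell.
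4. All other digits are free.

Let $p_{d+m+1},\dots,p_{K-1}$ range over $(0,2^{-l_0})$, and give the remaining positive mass to $p_K$.

**Reading the messages.** At time $n$, let $x$ be the largest integer with $(x+1)^2\le\frac12\log_2n$. For large $n$, Step 2 keeps each of the $m$ probabilities at distance at least $2^{-x^2-1}$ from the multiples of $2^{-(x^2-1)}$. Since $\mathbb E\|\hat p_n-p\|_2^2\le1/n$, their first $x^2-1$ digits all agree with those of $\hat p_n$, except with probability at most $4^{x^2+1}/n\le4^{-2x}$.

These digits contain $(\kappa/2+o(1))\log_2n$ message bits. Since $\kappa\lambda/2=(1+3\eta)Ru/2>H$, they include the first $k$ messages whenever $n$ is in window $k$ and $k$ is large. The rule uses the message read from $\hat p_n$, or zero weights if it is not yet available. This changes the success probabilities by $o(1)$.

**Dimension.** Choose $\theta$ and the unrestricted probabilities uniformly, and choose the free digits by fair coins. Both claims hold almost surely for the resulting $p$. A dyadic cube of side $2^{-l}$ in the first $K-1$ coordinates has probability at most
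$$C\,2^{-l(K-1-m)}\,2^{-l(m-\kappa+o(1))}=2^{-l(K-1-\kappa+o(1))}.$$
By the mass distribution principle (Falconer, 2003), every set of probability one has dimension at least $K-1-\kappa$. □

### B.2 Proof of Theorem 3.3

We use the following form of the Poisson matching lemma (Li & Anantharam, 2021).

**Lemma B.2.** *Let $g,g'$ be positive probability densities for a $\sigma$-finite measure $\Pi$. Take a Poisson process of points $(v,m,y)$ with intensity $\Pi\otimes\operatorname{Unif}\{1,\dots,L\}\otimes\operatorname{Leb}_{(0,\infty)}$. An encoder selects the point minimizing $y/g(v)$ and sends its label $m$. A decoder minimizes $y/g'(v)$ among points with that label. Then the encoder's location $V$ has density $g$. Given $V$, the decoder selects a different point with probability at most $g(V)/(Lg'(V))$.*

*Proof.* The minimum $Y$ of $y/g(v)$ is standard exponential. It is independent of the selected location and label, which have law $g\Pi\otimes\operatorname{Unif}$. Given the selected point, the others form a Poisson process restricted to $y>Yg(v)$. An error requires another point with the same label and $y/g'(v)\le Yg(V)/g'(V)$. The expected number of these is at most $Yg(V)/(Lg'(V))$. Average over $Y$. □

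Set
$$\eta=\epsilon/100,\quad R=\frac{4t^2}{(1-7\eta)^2},\quad d=\lceil R/\eta^4\rceil,\quad J_0=\lceil\eta^{-2}\rceil,\quad u=\eta J_0.$$
We construct a scheme with radius $t$ and rate $R$ for all large $t$. Lemma B.1 then proves the theorem, since $(1+3\eta)/[(1-3\eta)(1-7\eta)^2]\le1+\epsilon$.

**Encoding.** For $0\le j<J_0$, let $b_j=(RNe^{\eta j})^{-1/2}$. Let $\Lambda_j$ be the density of $d$ independent Laplace variables of scale $b_j$.

For $j\ge1$, let $\Pi_j$ be the product law whose coordinates are zero with probability $e^{-\eta}$ and are otherwise Laplace of scale $b_{j-1}$. The characteristic-function identity
$$\frac{1+b_j^2x^2}{1+b_{j-1}^2x^2}=e^{-\eta}+\frac{1-e^{-\eta}}{1+b_{j-1}^2x^2}$$
gives $\Pi_j*\Lambda_j=\Lambda_{j-1}$. This also holds for $j=0$ if we take $\Pi_0$ to be Lebesgue measure and $\Lambda_{-1}=1$. Therefore
$$g_j(v\mid U,x)=\frac{\Lambda_j(x-U-v)}{\Lambda_{j-1}(x-U)}$$
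is a probability density for $\Pi_j$.

Put $c_0=1$ and $c_j=\eta$ for $j\ge1$. Let $L_j$ be the smallest power of two with $\ln L_j\ge c_jR/2+2R^{2/3}$. The seed consists of independent Poisson processes as in Lemma B.2, one for each $(\Pi_j,L_j)$.

Starting from $U_{-1}=0$, the encoder selects $V_j$ using $g_j(\cdot\mid U_{j-1},\theta)$ and sets $U_j=U_{j-1}+V_j$. The message is the list of labels. Since $u\ge1/\eta$, its length for large $R$ satisfies
$$H\le\tfrac R2(1+u)+J_0(2R^{2/3}+1)\le(1+2\eta)Ru/2.$$

We claim that $W_j=U_j-\theta$ has density $\Lambda_j$. This is immediate for $j=0$. By induction, $(U_{j-1},V_j)$ has law $\Lambda_j(\theta-U-v)\,dU\,\Pi_j(dv)$, which gives the claim for $j$. All kernels are products, so the coordinate processes $(W_{j,i})_j$ are independent. They are also independent of the sample.

**A typical sample.** Fix $n$ in the window. Write $Z=\theta-\hat\theta_n$ and $G=\sqrt nZ$. As $N\to\infty$, $G$ converges in law to a centered Gaussian vector with covariance $\operatorname{diag}(\theta)-\theta\theta^\top\preceq I/d$.

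For this limit, $\|G\|_2^2$ has mean in $[1-2\eta-1/d,\,1-\eta]$ and variance at most $2/d$. Also $\mathbb E\|G\|_3^3\le2/\sqrt d$ and $\operatorname{Var}(\sum_iG_i)\le1/4$. Thus the event
$$1-3\eta<\|G\|_2^2<1,\qquad\|G\|_3^3<\frac2{\eta\sqrt d},\qquad\Big|\sum_iG_i\Big|<\eta\sqrt R\tag{9}$$
has limiting probability at least $1-\eta-o(1)$ as $R\to\infty$, uniformly in $\theta$. Condition on a sample satisfying (9).

**Decoding.** Let $j_*$ satisfy $Ne^{\eta j_*}\le n<Ne^{\eta(j_*+1)}$. The decoder reconstructs $U_0,\dots,U_{j_*}$ in turn, using $\hat\theta_n$ in place of $\theta$. With the correct $U_{j-1}$, the log density ratio in Lemma B.2 is $S_j-S_{j-1}$, where
$$S_j=\frac1{b_j}\sum_i\big(|W_{j,i}+Z_i|-|W_{j,i}|\big),\qquad S_{-1}=0.$$

Direct integration gives $\mathbb ES_j=\sum_i\Psi(|Z_i|/b_j)$, where $\Psi(y)=y+e^{-y}-1$. We have $\Psi'(y)\le y$, and $\|Z\|_2^2/b_j^2\le R$ for $j\le j_*$. Hence $\mathbb E(S_j-S_{j-1})\le c_jR/2$. The coordinate summands of $S_j-S_{j-1}$ are independent and bounded in absolute value by $2|Z_i|/b_j$, so its variance is at most $4R$.

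Apply Chebyshev's inequality at distance $R^{2/3}$, Lemma B.2, and a union bound over the first incorrect level. The decoding error is at most $J_0(4R^{-1/3}+e^{-R^{2/3}})=o(1)$.

**Overfitting.** Set $f_i=1$ if the decoded value of $U_{j_*,i}$ exceeds $\hat\theta_{n,i}$. When decoding succeeds, $D_n$ equals
$$D'=\sum_iZ_i\,\mathbf 1\{W_{j_*,i}+Z_i>0\}.$$
With $b=b_{j_*}$,
$$\mathbb ED'=\frac12\sum_iZ_i+\frac12\sum_i|Z_i|\big(1-e^{-|Z_i|/b}\big)\ge\frac12\sum_iZ_i+\frac{\|Z\|_2^2}{2b}-\frac{\|Z\|_3^3}{4b^2}.$$
Now $Re^{-\eta}\le1/(nb^2)\le R$ and $\sqrt d\ge\sqrt R/\eta^2$. Together with (9), these give
$$\sqrt n\,\mathbb ED'\ge\frac{\sqrt R}2\big[(1-3\eta)e^{-\eta/2}-2\eta\big]\ge\frac{\sqrt R}2(1-6\eta)=t+\frac{\eta\sqrt R}2.$$
Since $\operatorname{Var}(\sqrt nD')\le1/4$, we have $\Pr(\sqrt nD'\le t)\le1/(\eta^2R)$. The total error probability is $\eta+o(1)$, so (8) holds for large $R$. □

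## C Proof of Theorem 3.1

### C.1 A radius valid for every distribution

Put $d=s/a_*$ and $\tau=z/\sqrt d$, so that $2\tau s=c_*\sqrt s$. Let $G=\sqrt n(p-\hat p_n)$. Call $\{i:f_i>v\}$ and $\{i:f_i<v\}$ the *level sets* of $f$.

With probability tending to one, all cells are observed. An $s$-sparse rule then has $\|f-c\mathbf 1\|_1\le s$ for some $c\in[0,1]$. Since $\sum_iG_i=0$,
$$\langle f,G\rangle-\tau\|f-c\mathbf 1\|_1=\int_c^1\sum_{f_i>v}(G_i-\tau)\,dv+\int_0^c\sum_{f_i<v}(-G_i-\tau)\,dv.$$
Applying this also to $-G$ gives
$$\sqrt n|D_n|\le\tau s+\max_{\sigma=\pm1}\ \max_{S\text{ a level set}}\ \sum_{i\in S}(\sigma G_i-\tau).\tag{10}$$
The inner maximum is at most $T_\sigma=\sum_i(\sigma G_i-\tau)_+$.

Let $\psi(x)=x(\varphi(x)-x\bar\Phi(x))$, so that $\psi'(x)=\varphi(x)-2x\bar\Phi(x)$. The ratio
$$x\bar\Phi(x)/\varphi(x)=\int_0^\infty e^{-y-y^2/(2x^2)}dy$$
increases strictly from 0 to 1. Thus $\psi$ has its unique maximum at $z$, with $\psi(z)=z^2a_*$. For the Gaussian limit of $G$,
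$$\mathbb ET_\sigma\le m(p):=\frac1\tau\sum_ip_i\,\psi\Big(\frac z{\sqrt{dp_i}}\Big)\le\tau s.\tag{11}$$

The variable $T_\sigma$ is a maximum of Gaussian variables with variances at most $1/4$. Gaussian concentration and the central limit theorem give, for $x>0$,
$$\limsup_nP_p\big(\max_\sigma T_\sigma\ge m(p)+x\big)\le2e^{-2x^2}.\tag{12}$$
By (10)–(12), for every $\kappa$,
$$t^*(s,\kappa,\delta)\le c_*\sqrt s+\sqrt{\tfrac12\ln(2/\delta)}.\tag{13}$$

### C.2 Parts (a) and (b)

Take $K=2$ and the fixed weights $(1,0)$. If $2\bar\Phi(2t)>\delta$, the central limit theorem shows that the exceptional set contains an interval. Hence
$$t^*\ge\tfrac12\bar\Phi^{-1}(\delta/2).\tag{14}$$
The right side is of order $\sqrt{\ln(1/\delta)}$ for $\delta\le1/2$. Its square is asymptotic to $\frac12\ln(1/\delta)$ as $\delta\to0$.

For (a), Theorem 3.2(b) with $\epsilon=1/2$ gives $(t^*)^2\le\max\{t_0^2,\ln(1/\delta),\kappa/(2\delta)\}$. Together with (13), this is the upper bound. For the lower bound, take $C$ from Theorem 3.3 with $\epsilon=1/2$, and put $t^2=\min\{s/C,\kappa/(7\delta)\}$. If $t\ge C$, that theorem gives an exceptional set of codimension below $\kappa$, so $t^*\ge t$. Otherwise $\min\{s,\kappa/\delta\}$ is bounded by a constant. In both cases (14) completes the proof.

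For (b), the upper bound is Theorem 3.2(b) with accuracy $\epsilon/4$ and $t^2=h/(1-\epsilon/4)$. If $h=\kappa/(4\delta)$, the lower bound is Theorem 3.3 with $t^2=(1-\epsilon)h$. Otherwise it follows from (14). □

### C.3 Part (c) at and above the threshold

Fix $0<\eta\le\min\{1/100,(1-\delta)/3\}$. In this subsection, let $d=\lfloor(1-8\eta)s/a_*\rfloor$. We build a scheme of rate $d$.

Set $u=\ln(8d^2)/\eta$ and $b=1/(d\sqrt{Ne^u})$. Let $L$ be the smallest power of two with $L\ge4d^2e^{u/2}$. The message lists $\lfloor\theta_i/b\rfloor$ modulo $L$ for $i\le d$. Its length is $H=d\ln L\le(1+2\eta)du/2$.

The decoder takes the multiple of $b$ in the announced residue class that is nearest to $\hat\theta_{n,i}$. Since $Lb\ge4d/\sqrt N$, it recovers every $U_i=b\lfloor\theta_i/b\rfloor$ if $\|\hat\theta_n-\theta\|_2\le d/\sqrt N$. That event has probability at least $1-d^{-2}$.

The weights indicate a set of at most $s$ cells maximizing the sum of $U_i-\hat\theta_{n,i}$. As $\sqrt n\|U-\theta\|_1\le1$, correct decoding gives
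$$\sqrt nD_n\ge\max_{S\subseteq\{1,\dots,d\},\,|S|\le s}\ \sum_{i\in S}G_i-1.$$

In the Gaussian limit we can write $G_i=\sqrt{\theta_i}g_i-\theta_ig_0$, where all $g_i$ are standard normal and $g_1,\dots,g_d$ are independent. By the law of large numbers, $S=\{1\le i\le d:g_i>z\}$ has size $(a_*+o_P(1))d$, and
$$\sum_{i\in S}G_i\ge\big(\varphi(z)\sqrt{1-2\eta}-o_P(1)\big)\sqrt d.$$
Thus (8) holds with $t=(1-6\eta)c_*\sqrt s$ for large $s$.

Lemma B.1 gives an $s$-sparse rule whose exceptional set has codimension at most $\frac{1+3\eta}{1-3\eta}\delta d<\delta s/a_*$. Let $\eta\to0$ and use (13). □

### C.4 Part (c) below the threshold

Return to $d=s/a_*$ and $\tau=z/\sqrt d$. Since $\gamma a_*<1$, we can fix $0<\eta<1/100$ with
$$(\delta-3\eta)(1-8\eta)>\gamma\delta a_*.\tag{15}$$
We will choose, in this order, a large $w$, a large integer $k\ge w$, a small $\zeta>0$, and a lower bound on $s$. None depends on $K$ or on the rule. Put $t=(c_*-\zeta)\sqrt s$. We show that every $s$-sparse rule has $\operatorname{codim}E(f,t,\delta)\ge\gamma\delta s$.

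**Exceptional distributions are nearly uniform.** Let $p\in E(f,t,\delta)$. For large $s$, (10) and (12) force $m(p)\ge\tau s-2\zeta\sqrt s$. Equivalently,
$$\sum_ip_i\,\frac{\psi(z/\sqrt{dp_i})}{\psi(z)}\ge1-\frac{4\zeta}{c_*}.$$
The function $\psi$ increases strictly up to $z$ and then decreases strictly. So for small $\zeta$, the set $I=\{i:|dp_i-1|\le\eta\}$ has mass at least $1-\eta$. Hence $(1-2\eta)d\le|I|\le2d$. There are finitely many possible sets $I$, so we fix one and consider only distributions that produce it.

**Turning the rule into an estimator.** Use Appendix A.1 with $r=k$ and $M=2$, and write $n=n_j$. Split the first $kn\le n_{j+1}$ observations into $k$ batches of size $n$. Batch $b$ has empirical distribution $\hat p^b$, weights $f^b$, and error $G^b=\sqrt n(p-\hat p^b)$.

A *guess* consists of a sign $\sigma$, a set $\mathcal T$ of batches, and, for each $b\in\mathcal T$, the intersection $S_b$ of $I$ with a level set of $f^b$. There are at most $2(4d+3)^k$ guesses. Each defines the estimates
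$$\tilde p_i=\sigma\max\big\{\sigma\hat p^b_i+\tau/\sqrt n:\ b\in\mathcal T,\ i\in S_b\big\},\qquad i\in I,$$
where an empty maximum is zero.

Let $\check p$ be the empirical distribution of observations $n_{j+1}+1,\dots,n_{j+2}$, and put $d'=\lfloor(1-7\eta)d\rfloor<|I|$. Let $B_j$ be the event that both of the following hold:

- $\hat p_{n_{j+1},i}\ge1/(4d)$ for all $i\in I$;
- for some guess, $|\check p_i-\tilde p_i|\le2w/(k\sqrt{nd})$ for at least $d'$ cells of $I$.

**Probability under $Q$.** Condition on $\mathcal F_{j+1}$, which determines all guesses, and assume the first condition. Fix $I'\subset I$ of size $d'$. Write $N=n_{j+1}$, and let $v$ be the restriction of $\hat p_N$ to $I'$.

By the Dirichlet and multinomial central limit theorems, $\sqrt N(\check p_{I'}-v)$ is asymptotically centered Gaussian with covariance $\frac k{k-1}(\operatorname{diag}v-vv^\top)$. The determinant of this matrix is at least
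$$\Big(1-\sum_iv_i\Big)\prod_iv_i\ge(4d)^{-d'-1}.$$
Since $v$ stays in a compact set on which the covariance is nonsingular, the approximation is uniform over $v$ and over boxes.

Each guess specifies a box of side $(4w+o(1))/\sqrt{kd}$ on this scale. Bounding the Gaussian density by its maximum shows that, for large $j$, the box has probability at most $2\sqrt d\,(4w/\sqrt k)^{d'}$. A union bound gives
$$Q(B_j\mid\mathcal F_{j+1})\le2(4d+3)^k\,2^{2d}\cdot2\sqrt d\,\Big(\frac{4w}{\sqrt k}\Big)^{d'}\le q:=k^{-(1-8\eta)d/2},\tag{16}$$
provided $k$ is large in terms of $w$ and $\eta$, and then $s$ is large.

**Probability under $P_p$.** Condition on $\xi$. Suppose that $\rho_n(p)\ge\eta$ and that $n$ is large. Consider the following events.

1. At least $\eta k/2$ batches have $|\langle f^b,G^b\rangle|>t$.
2. Every batch observes all cells and has $\max_\sigma T_\sigma\le\tau s+\zeta\sqrt s$.
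3. For each batch and sign, at most $3\sqrt\zeta\,d$ cells of $I$ have $|\sigma G^b_i-\tau|\le\sqrt{\zeta/d}$.
4. For each sign and each $\mathcal T$ with $|\mathcal T|\ge\eta k/4$, all but at most $3\eta d$ cells of $I$ have some $b\in\mathcal T$ with $0<\sigma G^b_i-\tau\le w/(k\sqrt d)$.
5. At most $\eta d$ cells have $|\check p_i-p_i|>w/(k\sqrt{nd})$.

The batches are independent, so event 1 fails with probability at most $e^{-\eta^2k/2}\le\eta$. Since $\mathbb E\|\check p-p\|_2^2\le2/(k^2n)$, event 5 fails with probability at most $2/(\eta w^2)\le\eta$. By (12), event 2 fails with limiting probability at most $2ke^{-2\zeta^2s}$.

For events 3 and 4, pass to the Gaussian limit. The variables $\sqrt dG_i^b$, $i\in I$, have variances in $[1/2,2]$. A cell is therefore counted in event 3 with probability at most $1.2\sqrt\zeta$. It lacks the batch required in event 4 with probability at most $e^{-c\eta w}\le\eta$, where $c>0$ is absolute and $w$ is large.

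Distinct cells of $I$ have correlation $O(1/d)$. Their joint law over all batches is thus within $O(k/d)$ of the product law in total variation. Each count has variance $O(kd)$. By Chebyshev's inequality and a union bound, events 3 and 4 hold with probability tending to one as $s\to\infty$.

For large $s$, and then large $n$, all five events hold with probability at least $1-3\eta$, together with the first condition of $B_j$. We check that they imply the second condition.

By (10), each batch counted in event 1 has a sign $\sigma$ and a level set $S$ with $\sum_{i\in S}(\sigma G_i^b-\tau)>\tau s-\zeta\sqrt s$. Subtracting this from the bound in event 2 gives
$$\sum_{i\in S\,\triangle\,\{l:\ \sigma G_l^b>\tau\}}|\sigma G_i^b-\tau|\le2\zeta\sqrt s\le2\zeta\sqrt d.$$
By event 3, this symmetric difference contains at most $5\sqrt\zeta\,d$ cells of $I$.

At least $\eta k/4$ of these batches share a sign. Use them and their level sets as the guess, and choose $\zeta$ so that $5k\sqrt\zeta\le\eta$. Apart from at most $\eta d$ cells of $I$, we then have, for every $b\in\mathcal T$,
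$$i\in S_b\iff\sigma\hat p_i^b+\tau/\sqrt n<\sigma p_i.$$
Apart from $3\eta d$ further cells, event 4 gives $|\tilde p_i-p_i|\le w/(k\sqrt{nd})$. Event 5 excludes at most $\eta d$ more. At least $(1-7\eta)d$ cells remain, so $B_j$ occurs.

**Conclusion.** For large $j$ we have shown
$$P_p(B_j\mid\xi)\ge(1-3\eta)\mathbf 1\{\rho_{n_j}(p)\ge\eta\}\ge\rho_{n_j}(p)-3\eta.$$
By (5), $p$ belongs to the set in Lemma A.1 with $\beta=\delta-3\eta$. Successive conditioning in (16) gives $Q(A_J)\le2^Jq^{\beta J}$. Therefore
$$\operatorname{codim}E(f,t,\delta)\ge(\delta-3\eta)(1-8\eta)d-2,$$
which is at least $\gamma\delta s$ for large $s$, by (15). Hence $t^*(s,\gamma\delta s,\delta)\le(c_*-\zeta)\sqrt s$ for all large $s$. □

## D Proof of Theorem 4.1

The conditional data laws are fixed, so the local errors are functions of the sample alone and form a rule. As in Anonymous (2027), write
$$F(P,\boldsymbol h)-F(\boldsymbol D,\boldsymbol h)=D_n+\Big(\sum_i\hat p_{n,i}f_i(\boldsymbol h)-F(\boldsymbol D,\boldsymbol h)\Big).$$
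The bracket is the mean of the loss differences whose absolute values define $\bar\epsilon(\boldsymbol h)$, so it is at most $\bar\epsilon(\boldsymbol h)$. Part (a) follows from the definition of $t^*$ and Theorem 3.2(a).

For part (b), let each region be a single input with label zero, and use the 0–1 loss. On input $i$, predict the weight $f_i$ from Theorem 3.3. Then $f_i(\boldsymbol h)=f_i$, $\bar\epsilon(\boldsymbol h)=0$, and the generalization gap equals $D_n$. Apply (3). □
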